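# On the Precision Needed to Single Out Preferred Abductive Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

An instance can have exponentially many abductive explanations. One remedy is to weight the features and keep only the explanations of minimum weight. We determine how far this remedy can go in the worst case, when the weights are integers in $\{1,\dots,W\}$ and are shared by all instances. Fix $\varepsilon>0$, and let $W$ and the number $n$ of Boolean features be large enough. Every random forest admits weights that leave each instance with at most $2^{\lfloor(1+\varepsilon)n/\log_2 W\rfloor}$ minimum-weight majoritary reasons. Conversely, there is a forest of polynomial size and logarithmic depth for which every choice of weights leaves some instance with at least $2^{\lfloor(1-\varepsilon)n/\log_2 W\rfloor}$ of them. Hence making preferred reasons unique can require $(1-\varepsilon)n$ bits per weight, whereas $n$ bits always suffice. Up to a constant factor in the exponent, the lower bound holds even for a single decision tree of polynomial size. None of these results relies on a complexity assumption.

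## 1 Introduction

A basic task in eXplainable Artificial Intelligence (XAI) is to point out characteristics of an instance that are enough to guarantee the prediction made for it. Such sets of characteristics are called *abductive explanations*, or *reasons* [Ignatiev *et al.*, 2019]. They include *sufficient reasons* [Darwiche and Hirth, 2020] and, for random forests, *majoritary reasons* [Audemard *et al.*, 2022b]. Even for a decision tree, an instance may have exponentially many reasons of minimum size [Audemard *et al.*, 2021; 2022a], far more than a user can inspect.

Audemard *et al.* [2022a] proposed to select reasons using the preferences of the explainee. In their cardinal model, each feature has a positive integer weight, and the preferred reasons are those of least total weight. In the experiments they report, non-uniform weights leave fewer than five preferred reasons on average, while there are often dozens of minimum-size reasons. This happens for *local* weights, which are recomputed for each instance. It also happens for *global* weights, which are fixed once, such as feature importances or word frequencies. The effect of weights was explored further for decision trees by Bounia *et al.* [2023].

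In this paper, we ask how much of this reduction can be guaranteed. For local weights the answer is easy. Giving weight 1 to the features of one minimum-size reason and weight 2 to all other features makes that reason the only preferred one. For the same reason, the exponential examples above, which fix a single instance, imply no limit on what weights can do. For global weights, the mapping $w(x_i)=2^{i-1}$ removes all ties. However, it needs $n$ bits per weight, and it is lexicographic, so it gives up the compensation between features that motivates the cardinal model. What can be achieved with fewer bits, if the weights are tailored to the classifier?

We show that with $b$-bit global weights, the best possible guarantee for random forests is $2^{(1+o(1))n/b}$ preferred reasons per instance, when $b\to\infty$ and $b=o(n)$. When $b=\alpha n$ for a fixed $\alpha\in(0,1)$ such that $1/\alpha$ is not an integer, it is exactly $2^{\lfloor 1/\alpha\rfloor}$ for all large $n$. For instance, $0.3n$ bits guarantee eight reasons, and cannot guarantee seven. We also construct a polynomial-size decision tree for which the answer is $2^{\Theta(n/b)}$ for all $1\le b\le n/100$.

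The closest mathematical precedent is the isolation lemma [Mulmuley *et al.*, 1987], sharpened by Ta-Shma [2015] and by Faber and Harris [2016; 2026]. It bounds the probability that random weights leave a tie in *one* family of sets. A classifier defines $2^n$ families, one per instance, so our upper bound needs control of the higher moments of the number of ties. Lower bounds for isolation are also known when the family is chosen after the weighting scheme [Chari *et al.*, 1995]. Here the order is reversed: one small classifier is fixed first, and it must defeat every weight mapping.

Section 2 recalls the necessary background. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 concludes. Complete proofs follow the references.

## 2 Decision Trees, Random Forests, and Reasons

We write $[n]=\{1,\dots,n\}$, and logarithms are in base 2. An *instance* $\boldsymbol{x}\in\{0,1\}^n$ assigns the variables of $X_n=\{x_1,\dots,x_n\}$. It is a *positive example* of a Boolean function $f$ if $f(\boldsymbol{x})=1$.

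A *decision tree* $T\in\mathtt{DT}_n$ is a binary tree whose internal nodes test variables of $X_n$ and whose leaves are labeled 0 or 1. No variable is tested twice on a path. The size $|T|$ is the number of nodes. A *random forest* $F=\{T_1,\dots,T_m\}\in\mathtt{RF}_n$ outputs 1 when more than half of its trees do, and its size is the sum of their sizes. We identify a tree $T$ with the forest $\{T\}$.

A term covering $\boldsymbol{x}$ is determined by its set of variables, so we treat reasons as subsets of $X_n$. A set $S\subseteq X_n$ *secures* $f$ at $\boldsymbol{x}$ if every instance that agrees with $\boldsymbol{x}$ on $S$ is a positive example of $f$.

**Definition 1** *A* sufficient reason *for a positive example $\boldsymbol{x}$ of $f$ is an inclusion-minimal set that secures $f$ at $\boldsymbol{x}$. A* majoritary reason *for a positive example $\boldsymbol{x}$ of $F=\{T_1,\dots,T_m\}$ is an inclusion-minimal set that secures at least $\lfloor m/2\rfloor+1$ trees $T_i$ at $\boldsymbol{x}$. For negative examples, $f$ and the $T_i$ are replaced by their negations.*

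The two notions coincide for a single tree. A *weight mapping* $w$ gives a positive integer weight to each variable, and $w(S)=\sum_{v\in S}w(v)$. We denote by $N_F(\boldsymbol{x},w)$ the number of majoritary reasons of minimum weight for $\boldsymbol{x}$ given $F$.

**Definition 2** *The* ambiguity *of $F\in\mathtt{RF}_n$ for the weight range $W$ is*
$$\mathrm{amb}(F,W)=\min_{w:X_n\to[W]}\ \max_{\boldsymbol{x}\in\{0,1\}^n}N_F(\boldsymbol{x},w).$$

Ambiguity is non-increasing in $W$. Because of the minimum, a lower bound on it applies to every global weight mapping in the range, whether elicited from a user or computed from $F$ with unlimited resources.

## 3 On What Global Weights Can Guarantee

We start with a result about arbitrary families of sets, viewed as sets of Boolean vectors. For $M\subseteq\{0,1\}^n$, let $kM$ be the set of all sums in $\mathbb{Z}^n$ of $k$ elements of $M$, with repetitions allowed.

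**Proposition 1** *Let $A\subseteq\{0,1\}^n$ be nonempty. Draw the coordinates of $w$ independently and uniformly from an interval of $W$ consecutive integers, and let $M(w)$ be the set of minimizers of $\langle w,a\rangle$ over $a\in A$. For every integer $k\ge1$,*
$$\mathbb{E}\big[|M(w)|^{\log(k+1)}\big]\ \le\ \mathbb{E}\big[|kM(w)|\big]\ \le\ \Big(1+\frac kW\Big)^n.$$

The first inequality is a known sumset bound [Landau *et al.*, 1985]. The second extends the shifting argument of Ta-Shma [2015] from one minimizer to sums of $k$ minimizers. Both are equalities when $A=\{0,1\}^n$ and the interval contains 0.

With $k=1$, random weights leave any given instance with at most $e^{n/W}$ preferred reasons in expectation. So $O(\log n)$ bits are enough to bring the *average* number close to 1, for any fixed distribution of instances. Taking $k$ proportional to $W$ instead gives a guarantee for *all* instances.

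**Proposition 2** *Every $F\in\mathtt{RF}_n$ satisfies $\mathrm{amb}(F,W)\le 2^{2n/\log(W+1)}$ for all $W\ge1$. Moreover, for each $\varepsilon\in(0,1)$ there is $W_0$ such that, for all $n$, all $F\in\mathtt{RF}_n$ and all $W\ge W_0$,*
$$\mathrm{amb}(F,W)\le 2^{\lfloor(1+\varepsilon)n/\log W\rfloor}.$$

## 4 On What Global Weights Cannot Guarantee

Proposition 2 uses nothing about $F$ except that there are $2^n$ instances. One might therefore expect much better bounds for small forests or for single trees. We consider the two cases in turn.

### 4.1 Random Forests

For forests, even the constant in the exponent cannot be improved.

**Proposition 3** *For each $\varepsilon\in(0,1)$ there is $W_0$ such that the following holds for all large enough $n$. There is a forest $F\in\mathtt{RF}_n$ with $O(n^3)$ trees of depth $O(\varepsilon^{-1}\log n)$ such that, for all $W\ge W_0$,*
$$\mathrm{amb}(F,W)\ge 2^{\lfloor(1-\varepsilon)n/\log W\rfloor}.$$

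This forest has size $n^{O(1/\varepsilon)}$ and does not depend on $W$. It is built from disjoint copies of a gadget that forces a tie against any $b$-bit weights, using only slightly more than $b$ variables.

About $b$ variables are needed just to make sure that two subsets of equal weight exist. This leaves no room for extra variables that would describe these subsets. In our gadget, the instance itself is the first subset, and the second is obtained from it block by block, through small random tables. We show that one choice of tables works for all weight mappings.

Let $\mathrm{amb}(n,W)$ be the maximum of $\mathrm{amb}(F,W)$ over $F\in\mathtt{RF}_n$. Propositions 2 and 3 together give the following.

**Corollary 1**

1. *If $W\to\infty$ and $\log W=o(n)$, then $\mathrm{amb}(n,W)=2^{(1+o(1))n/\log W}$.*
2. *Fix $\alpha\in(0,1)$ such that $1/\alpha$ is not an integer. For all large $n$, $\mathrm{amb}(n,\lceil2^{\alpha n}\rceil)=2^{\lfloor1/\alpha\rfloor}$, and forests of polynomial size attain this value.*
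3. *Fix $\varepsilon\in(0,1)$. For all large $n$, there is a forest of polynomial size such that any weight mapping that gives every instance a unique minimum-weight majoritary reason uses a weight larger than $2^{(1-\varepsilon)n}$.*

### 4.2 Decision Trees

**A lower bound.** A single tree raises a further difficulty. The path followed by an instance always secures the prediction, so a weight mapping can try to avoid all ties by making such paths cheap. Since the tree is fixed first, we do not know which features will be cheap. Nevertheless, only a constant factor is lost in the exponent.

**Proposition 4** *For all large enough $n$, there is a tree $T\in\mathtt{DT}_n$ of size $O(n^8)$ such that, for all $W\ge2$,*
$$\mathrm{amb}(T,W)\ge 2^{\lfloor n/(100\lceil\log W\rceil)\rfloor}.$$

The tree uses about half of its variables to select a clause of a CNF formula over the other half. A reason can avoid securing a clause only by containing almost all the selecting variables. The instance decides which half does the selecting, so this role can be given to the heavier half. A few exceptionally heavy variables could distort that comparison, and the formula is designed so that they can be switched off.

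**Limits of the lower bound.** The tree of Proposition 4 is deep, and its exponent is smaller than that of Proposition 3. Neither difference can be removed entirely.

**Proposition 5** *Let $T\in\mathtt{DT}_n$. If $T$ has depth at most $d\in[n]$, then $\mathrm{amb}(T,W)=1$ for $W=(d+1)(n+1)^{2d}$. Whatever its depth, $\mathrm{amb}(T,W)=1$ for some $W=O(n^2\,|T|\,2^{0.91n})$.*

Thus $O(\log^2 n)$ bits per weight give uniqueness for one tree of logarithmic depth, while a majority vote of such trees can require $(1-\varepsilon)n$ bits.

## 5 Conclusion

We have determined the worst-case trade-off between the precision of global weights and the number of preferred reasons they leave. For random forests and large weight ranges, the exponent is asymptotically exact. For polynomial-size decision trees, it is exact up to a constant factor.

Three requirements that look alike in experiments turn out to differ widely. One bit per weight gives uniqueness with local weights. With global weights, $O(\log n)$ bits give uniqueness for most instances, but almost $n$ bits may be needed to obtain it for all instances.

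Our classifiers are obtained by the probabilistic method and their hard instances range over all of $\{0,1\}^n$, so we make no claim about models learned from data. We leave open the exact constant for decision trees, and the corresponding trade-off for prioritizations with a bounded number of strata.

## Proofs

### Proof of Proposition 1

We use the following theorem: for all $M_1,\dots,M_k\subseteq\{0,1\}^n$,
$$|M_1+\dots+M_k|\ \ge\ \big(|M_1|\cdots|M_k|\big)^{\log(k+1)/k}.$$
It was conjectured by Hajela and Seymour, and proved by Landau *et al.* [1985] and independently by Brown, Keane, Moran and Pearce. See Theorem 1.4 of [Becker *et al.*, 2025] for this formulation. In particular,
$$|kM|\ge|M|^{\log(k+1)}\qquad\text{for all }M\subseteq\{0,1\}^n,\tag{1}$$
which gives the first inequality.

For the second, consider the map $(w,s)\mapsto w-s$ on the pairs with $s\in kM(w)$. Suppose that $w-s=w'-s'$ for two such pairs. Both $s$ and $s'$ are sums of $k$ elements of $A$, so optimality gives $\langle w,s\rangle\le\langle w,s'\rangle$ and $\langle w',s'\rangle\le\langle w',s\rangle$. Hence
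$$\|s-s'\|^2=\langle w-w',s-s'\rangle\le0.$$
So $s=s'$ and $w=w'$, and the map is injective. Each coordinate of $w-s$ lies in a fixed interval of $W+k$ integers. Therefore $\sum_w|kM(w)|\le(W+k)^n$, and we divide by $W^n$. ∎

### Proof of Proposition 2

Apply Proposition 1 to the family of majoritary reasons of each instance, ignoring instances that have none, and sum over the instances. For each $k$, this gives a mapping $w:X_n\to[W]$ such that the set $M_{\boldsymbol{x}}$ of minimum-weight majoritary reasons satisfies
$$|kM_{\boldsymbol{x}}|\le2^n(1+k/W)^n\qquad\text{for all }\boldsymbol{x}.\tag{2}$$
The first claim follows from (1) and (2) with $k=W$.

For the second claim, let $k=\lceil\varepsilon W/16\rceil$ and $\nu=n/\log W$. Choose $W_0$ so that every $W\ge W_0$ satisfies $k/W\le\varepsilon/8$ and
$$\log\frac{\varepsilon^2W}{80}\ \ge\ \frac{1+\varepsilon/4}{1+\varepsilon/2}\,\log W.\tag{3}$$
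Then (2) gives $\log|kM_{\boldsymbol{x}}|\le(1+\varepsilon/4)n$.

*Case $\nu\ge2/\varepsilon$.* Since $k+1\ge\varepsilon^2W/80$, inequalities (1) and (3) give
$$\log|M_{\boldsymbol{x}}|\le(1+\varepsilon/2)\nu\le(1+\varepsilon)\nu-1\le\lfloor(1+\varepsilon)\nu\rfloor.$$

*Case $\nu<2/\varepsilon$.* Let $r=\lfloor(1+\varepsilon)\nu\rfloor+1$, so that $r\le5/\varepsilon$. Suppose that $M_{\boldsymbol{x}}$ contains $r+1$ affinely independent points. Distinct multisets of $k$ of these points have distinct sums, so
$$|kM_{\boldsymbol{x}}|\ge\binom{k+r}{r}\ge(k/r)^r\ge(\varepsilon^2W/80)^r.$$
By (3) and $r>(1+\varepsilon)\nu$, this exceeds $2^{(1+\varepsilon/4)n}$, a contradiction. Hence the affine hull of $M_{\boldsymbol{x}}$ has dimension at most $r-1$. It projects injectively onto some set of at most $r-1$ coordinates, so it contains at most $2^{r-1}$ Boolean points. ∎

### Two Observations

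Both lower bounds use the following facts.

**Flipping.** Let $f(\boldsymbol{x})=1$. If flipping the variables of a set $V$ in $\boldsymbol{x}$ falsifies $f$, then every set securing $f$ at $\boldsymbol{x}$ meets $V$.

**Addressing.** Consider at most $s$ functions $f_j$ over a common set of variables. Add $\lceil\log s\rceil+1$ fresh *address* variables, and give each $f_j$ its own address $\alpha_j$ of even parity. Let $f$ equal $f_j$ on address $\alpha_j$, and 0 on unassigned addresses. If $f_j(\boldsymbol{z})=1$, then flipping one address variable of $(\alpha_j,\boldsymbol{z})$ falsifies $f$. So the sufficient reasons for $(\alpha_j,\boldsymbol{z})$ given $f$ are exactly those for $\boldsymbol{z}$ given $f_j$, with all address variables added. In particular, the number of minimum-weight reasons is preserved.

### Proof of Proposition 3

The first lemma says that a collision promised by the pigeonhole principle can usually be found between a tuple and its image under random coordinatewise maps. The choice of $J$ in its proof follows the maximality argument used to obtain spread families, as in [Alweiss *et al.*, 2021].

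**Lemma 1** *Let $E$ be a set of size $q$, let $p\ge1$, and let $\kappa=q/(32p)$. Let $h_1,\dots,h_p:E\to\mathbb{Z}$ be such that $\sum_ih_i(c_i)$ takes fewer than $\kappa^p$ values on $E^p$. Let $\pi_1,\dots,\pi_p:E\to E$ be independent, uniformly random maps. With probability at least $1/2$, there exist $J\subseteq[p]$ and $c\in E^J$ such that*
$$\sum_{i\in J}h_i(c_i)=\sum_{i\in J}h_i(\pi_i(c_i))\tag{4}$$
*and $\pi_i(c_i)\ne c_i$ for some $i\in J$.*

*Proof.* Independently for each $i$, let $\Delta_i$ be the difference between the values of $h_i$ at two independent uniform elements of $E$. Put $\Delta_J=\sum_{i\in J}\Delta_i$ and $\gamma_J=\Pr[\Delta_J=0]$. Since $\Delta_J$ is a difference of two independent and identically distributed variables, the Cauchy–Schwarz inequality gives
$$\Pr[\Delta_J=z]\le\gamma_J\ \text{ for all }z,\qquad\text{and}\qquad\gamma_{[p]}>\kappa^{-p}.$$

Choose $J$ maximizing $\kappa^{|J|}\gamma_J$. The maximum exceeds 1, so $J\ne\emptyset$. By maximality,
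$$\gamma_{J\setminus I}\le\kappa^{|I|}\gamma_J\qquad\text{for all }I\subseteq J.$$
Let $\Xi$ be the number of solutions $c\in E^J$ of (4). Its mean is $\mu=q^{|J|}\gamma_J>(q/\kappa)^{|J|}\ge32$.

To bound the second moment, fix $I\subseteq J$ and consider the ordered pairs $(c,c')$ that agree exactly on $I$. For such a pair, the values $\pi_i(c_i)$ for $i\in J$ and $\pi_i(c'_i)$ for $i\in J\setminus I$ are independent and uniform. Replace them by fresh uniform variables, and then extend the sum to all pairs that agree at least on $I$. With $\Delta'$ an independent copy of $\Delta$, the expected number of these pairs in which both tuples are solutions is at most
$$q^{2|J|-|I|}\Pr\big[\Delta_J=0,\ \Delta'_{J\setminus I}=-\Delta_I\big]\le q^{2|J|-|I|}\gamma_J\gamma_{J\setminus I}\le\mu^2(32p)^{-|I|}.$$
Summing over $I$ gives
$$\mathbb{E}[\Xi^2]\le\Big(1+\frac1{32p}\Big)^p\mu^2\le\frac{17}{16}\,\mu^2.$$
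By Chebyshev's inequality, $\Pr[\Xi\le\mu/2]\le1/4$.

Finally, the number of tuples $c\in E^J$ with $\pi_i(c_i)=c_i$ for all $i\in J$ has mean 1. It is therefore at least 16 with probability at most $1/16$. Outside these two events, there are more than 16 solutions and fewer than 16 such tuples. ∎

**Lemma 2** *Let $\delta\in(0,1)$. For every integer $b\ge b_0(\delta)$, there is a function $\Gamma_b$ of at most $(1+\delta)b$ variables with the following properties.*

1. *It is a conjunction of at most $b^2$ functions of $O(\delta^{-1}\log b)$ variables each.*
2. *For every weight mapping with values in $[2^b]$, some positive example of $\Gamma_b$ has exactly two sufficient reasons, and they have the same weight.*

*Proof.* Let $\ell=\lceil16\delta^{-1}\log b\rceil$ and $p=\lfloor(1+\delta)b/\ell\rfloor$. For large $b$, we have $1\le p\le b$. We use $p$ blocks of $\ell$ variables. An assignment to a block is identified with the subset of $[\ell]$ where it equals 1.

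**The code.** As in [Graham and Sloane, 1980], classify the subsets of $[\ell]$ by their cardinality and by the sum of their elements modulo $\ell$. Let $C$ be a largest class, so that $|C|\ge2^\ell/(\ell(\ell+1))$. All members of $C$ have the same cardinality. Exchanging one element for another changes the sum modulo $\ell$, so distinct members are at Hamming distance more than 2.

**The tables.** Let $L=2b^2+1$ and $q=\lfloor(|C|-1)/L\rfloor$. Take disjoint subsets $E_1,\dots,E_L$ of $C$, each of size $q$. At least one member $c^\ast$ of $C$ is left over. For each $i\in[p]$, define $\pi_i:C\to C$ to be a uniformly random map $E_j\to E_j$ on each $E_j$, and the identity elsewhere. All these random maps are independent.

For large $b$, the quantity $\kappa=q/(32p)$ satisfies $\kappa\ge2^\ell/b^4\ge2^{(1-\delta/4)\ell}$. Hence, again for large $b$,
$$p\log\kappa\ \ge\ (1-\delta/4)\big((1+\delta)b-\ell\big)\ \ge\ (1+\delta/2)b-\ell\ >\ b+\log(4b).$$

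Fix a mapping $w$ with values in $[2^b]$, and let $h_i(c)$ be the weight of the subset $c$ of block $i$. The sum $\sum_ih_i(c_i)$ takes at most $2b\cdot2^b+1<\kappa^p$ values. So Lemma 1 applies independently to each $E_j$. A solution on $J$ extends to all blocks by putting $c_i=c^\ast$ for $i\notin J$. Thus, with probability at least $1-2^{-L}$, there is $(c_1,\dots,c_p)\in C^p$ such that
$$\sum_{i=1}^ph_i(c_i)=\sum_{i=1}^ph_i(\pi_i(c_i))\quad\text{and}\quad\pi_i(c_i)\ne c_i\text{ for some }i.\tag{5}$$
There are at most $2^{2b^2}<2^L$ mappings $w$. We can therefore fix tables $\pi_i$ for which (5) has a solution for every $w$.

**The function.** For an assignment $z$ to block $i$, define
$$U_i(z)=1\iff\exists c\in C:\ c\subseteq z\subseteq c\cup\pi_i(c),$$
$$D_i(z)=1\iff\exists c\in C:\ c\cap\pi_i(c)\subseteq z\subseteq c.$$
Let
$$\Gamma_b=\Big(\bigwedge_iU_i\Big)\vee\Big(\bigwedge_iD_i\Big)=\bigwedge_{i,j}(U_i\vee D_j).$$
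The second expression proves property 1.

**The reasons.** Given $w$, consider an instance $(c_1,\dots,c_p)$ satisfying (5). In block $i$, let $P_i=\pi_i(c_i)\setminus c_i$ and $Q_i=c_i\setminus\pi_i(c_i)$. Let $P$ and $Q$ be the unions of these sets of variables over the blocks. They are disjoint, and they are nonempty and of equal weight by (5) and $|P_i|=|Q_i|$. The complement of $P$ secures $\bigwedge_iU_i$, and the complement of $Q$ secures $\bigwedge_iD_i$.

To see that there are no other sufficient reasons, we use two facts.

* *After flipping one variable $v$ of block $i$, $U_i$ holds only if $v\in P_i$, and $D_i$ holds only if $v\in Q_i$.* Indeed, a witness $c$ is comparable by inclusion with the new assignment, and their cardinalities differ by 1. So $c$ is within distance 2 of $c_i$, which forces $c=c_i$.
* *After flipping one variable of $P_i$ and one of $Q_i$, neither $U_i$ nor $D_i$ holds.* Indeed, the cardinality is unchanged, so a witness would equal the new assignment. That assignment is at distance 2 from $c_i$, so it is not in $C$.

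By the first fact, flipping one variable outside $P\cup Q$ falsifies $\Gamma_b$. Flipping one variable of $P$ and one of $Q$ also falsifies $\Gamma_b$, by the first fact if they lie in different blocks and by the second otherwise. So the complement of any securing set is contained in $P$ or in $Q$. The sufficient reasons are therefore exactly the complements of $P$ and of $Q$, which proves property 2. ∎

We now prove Proposition 3. Let $\delta=\varepsilon/4$, and reserve $a=\lceil\log n\rceil+1$ address variables. For each integer $b$ with $b_0(\delta)\le b\le n$, let $f_b$ be the conjunction of
$$r_b=\Big\lfloor\frac{n-a}{(1+\delta)b}\Big\rfloor$$
copies of $\Gamma_b$ on disjoint sets of non-address variables. Combine the $f_b$ into one function $f$ by addressing.

The function $f$ is a conjunction of $m=O(n^3)$ trees of depth $O(\varepsilon^{-1}\log n)$. One tree checks that the address is assigned. For each $b$ and each conjunct of each copy of $\Gamma_b$, another tree evaluates that conjunct on address $\alpha_b$ and outputs 1 on all other addresses.

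As in the translation of CNF formulae into forests in [Audemard *et al.*, 2022b], let $F$ consist of these $m$ trees and $m-1$ trees that always output 0. Then $F$ computes $f$, and a set secures a majority of its trees exactly when it secures $f$. So the majoritary reasons of a positive example given $F$ are its sufficient reasons given $f$.

Let $W\ge W_0$ and $w:X_n\to[W]$. If $W>2^n$, the claimed bound is 1, and it holds because $F$ has an odd number of trees. Otherwise, let $b=\lceil\log W\rceil$. For $W_0$ large enough, $b_0(\delta)\le b\le\min\{n,(1+\delta)\log W\}$.

Choose the address $\alpha_b$ and, in each copy of $\Gamma_b$, the example provided by Lemma 2. Since the copies share no variable, a sufficient reason given $f_b$ is obtained by choosing one for each copy. The instance thus has exactly $2^{r_b}$ majoritary reasons, all of the same weight. For large $n$, we have $n-a\ge(1-\delta)n$. Since $(1-\delta)/(1+\delta)^2\ge1-\varepsilon$, we get $r_b\ge\lfloor(1-\varepsilon)n/\log W\rfloor$. ∎

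### Proof of Corollary 1

For item 1, $n/\log W$ tends to infinity, so the floors in Propositions 2 and 3 are negligible, and $\varepsilon$ is arbitrary. For item 2, choose $\varepsilon$ so that the closed interval $[(1-\varepsilon)/\alpha,(1+\varepsilon)/\alpha]$ contains no integer. Both floors then equal $\lfloor1/\alpha\rfloor$ for large $n$. For item 3, apply Proposition 3 with $W=\lfloor2^{(1-\varepsilon)n}\rfloor$. ∎

### Proof of Proposition 4

We first build a formula that forces many ties while keeping any small set of variables out of the reasons.

**Lemma 3** *For all integers $K,b\ge1$, there is a CNF formula $\Phi_b$ over a set $Z$ of $48K^2$ variables, with at most $96K^4$ clauses, that has the following property. For every $w:Z\to[2^b]$ and every $H\subseteq Z$ with $|H|\le K$, some positive example has at least $2^{\lfloor K^2/b\rfloor}$ sufficient reasons, and all its sufficient reasons avoid $H$ and have the same weight.*

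*Proof.* Split $Z$ into $8K$ *districts*. Each district consists of $2K$ *switch* variables and $K$ *cells*, and each cell $i$ consists of four variables $u_i,a_i,a'_i,e_i$. Let $\sigma_i$ be the disjunction of the switches in the district of cell $i$. Among the $8K^2$ cells, fix $\lfloor8K^2/(6b)\rfloor$ disjoint *groups* of $6b$ cells each. The formula $\Phi_b$ is the conjunction of
$$\sigma_i\vee\big(e_i\leftrightarrow(a_i\oplus a'_i)\big)\qquad\text{for each cell }i,\tag{6}$$
$$\sigma_i\vee\sigma_j\vee a_i\vee u_i\vee a'_j\vee u_j\qquad\text{for each ordered pair }(i,j)\text{ of cells in one group}.\tag{7}$$
Each constraint (6) takes four clauses, so there are at most $32K^2+64K^4\le96K^4$ clauses.

**Equal sums.** Given $w$ and $H$, call a district and its cells *dirty* if the district meets $H$, and *clean* otherwise. At most $K^2$ cells are dirty. Call a group *good* if it has at least $3b$ clean cells. With $\theta=K^2/(3b)$, the number of good groups is at least
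$$\lfloor4\theta\rfloor-\lfloor\theta\rfloor\ge\lfloor3\theta\rfloor=\lfloor K^2/b\rfloor.$$

In each good group $g$, take $3b$ clean cells. Since $2^{3b}>3b\,2^b+1$, two distinct subsets of these cells have the same value of $\sum_iw(u_i)$. Removing their intersection gives disjoint sets $A_g$ and $A'_g$ with the same value. Both are nonempty, because weights are positive.

**The instance.** In each dirty district, set exactly one switch to 1, chosen outside $H$. Set all other switches to 0, and set every $u_i$ to 1. Set $a_i=0$ exactly when $i$ belongs to some $A_g$, and $a'_i=0$ exactly when $i$ belongs to some $A'_g$. Finally, set $e_i=a_i\oplus a'_i$ in clean cells, and $e_i\ne a_i\oplus a'_i$ in dirty cells. This instance satisfies (6) and (7).

**The reasons.** Let $S_0$ consist of the switches set to 1 and of the variables $a_i,a'_i,e_i$ of all clean cells. Flipping any one variable of $S_0$ violates (6), so every securing set contains $S_0$.

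Conversely, $S_0$ secures all constraints (6). It also secures every clause (7), except those with $i\in A_g$ and $j\in A'_g$ for some good group $g$. In these remaining clauses, the only true literals are $u_i$ and $u_j$. Therefore the sufficient reasons are exactly the sets obtained by adding to $S_0$, for each good group $g$, either $\{u_i:i\in A_g\}$ or $\{u_j:j\in A'_g\}$. They all avoid $H$ and have the same weight. ∎

Next, we simulate this formula with a tree.

**Lemma 4** *Let $K$ be large enough, let $\Phi_b$ be as in Lemma 3, and let $Y$ be a set of $48K^2$ variables disjoint from $Z$. There is a decision tree $G_b(Y,Z)$ of size $O(K^{14})$ such that the following holds for every $S\subseteq Y\cup Z$, at every instance that sets all of $Y$ to 1.*

1. *If $S\cap Z$ secures $\Phi_b$, then $S$ secures $G_b(Y,Z)$.*
2. *If $S$ secures $G_b(Y,Z)$ and $|Y\setminus S|\ge K$, then $S\cap Z$ secures $\Phi_b$.*

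*Proof.* Color each 6-element subset of $Y$ with an independent, uniformly random clause of $\Phi_b$. The probability that some $K$-element subset of $Y$ contains no 6-element subset of some color is at most
$$(48K^2)^K\cdot96K^4\cdot\exp\Big(-\binom K6\Big/(96K^4)\Big)=\exp\big(O(K\log K)-\Omega(K^2)\big).$$
For large $K$ this is less than 1. Fix a coloring in which every $K$-element subset contains all colors.

The tree tests the variables of $Y$ in a fixed order until it has seen six zeros. It then evaluates the clause that colors the set of these six variables. If there are fewer than six zeros, it outputs 1. The first stage has $O(|Y|^6)$ nodes and each clause needs $O(|Z|)$ nodes, so the size is $O(K^{14})$.

The tree outputs 1 whenever $\Phi_b$ holds, which proves item 1. For item 2, let $c$ be any clause of $\Phi_b$. Some 6-element subset of $Y\setminus S$ has color $c$. Set these six variables to 0 and the rest of $Y$ to 1. This assignment agrees with the instance on $S\cap Y$, and it reduces the tree to $c$. Hence $S\cap Z$ secures $c$. ∎

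We now prove Proposition 4. Let $K=\lfloor\sqrt{n/97}\rfloor$. For large $n$, we have $K^2\ge n/100$, and $X_n$ has room for two disjoint sets $V_1,V_2$ of $48K^2$ variables together with $\lceil\log(2n)\rceil+1$ address variables. Let $T$ first read the address and then run the corresponding tree among
$$G_b(V_1,V_2)\quad\text{and}\quad G_b(V_2,V_1),\qquad b\in[n].$$
On unassigned addresses, $T$ outputs 0. Its size is $O(nK^{14})=O(n^8)$.

Let $w:X_n\to[W]$ and $b=\lceil\log W\rceil$. If $b>n$, the claimed bound is 1 and there is nothing to prove. Otherwise, for $V\in\{V_1,V_2\}$, let $\tau(V)$ be the weight of $V$ after its $K$ heaviest variables are removed, with ties broken arbitrarily. Name the two sets $Y$ and $Z$ so that $\tau(Y)\ge\tau(Z)$, and let $H$ consist of the $K$ variables removed from $Z$.

Let $\boldsymbol{z}$ be the example that Lemma 3 provides for $w$ and $H$, and let $\mathcal{R}$ be its set of sufficient reasons given $\Phi_b$. Extend $\boldsymbol{z}$ by setting all of $Y$ to 1. By item 1 of Lemma 4, every member of $\mathcal{R}$ secures $G_b(Y,Z)$ at this instance. These members avoid $H$, so their common weight is at most $\tau(Z)$.

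Now let $S$ be any set securing $G_b(Y,Z)$ at this instance.

* If $|Y\setminus S|<K$, then $w(S)>\tau(Y)\ge\tau(Z)$, so $S$ does not have minimum weight.
* If $|Y\setminus S|\ge K$, then $S$ contains a member of $\mathcal{R}$, by item 2 of Lemma 4.

Since weights are positive, the minimum-weight sufficient reasons given $G_b(Y,Z)$ are exactly the members of $\mathcal{R}$. By addressing, some instance has
$$|\mathcal{R}|\ge2^{\lfloor K^2/b\rfloor}\ge2^{\lfloor n/(100b)\rfloor}$$
minimum-weight sufficient reasons given $T$. ∎

### Proof of Proposition 5

Fix $d\in[n]$. Call an instance *deep* if its path in $T$ tests more than $d$ variables, and let $\Lambda$ be the number of deep instances. Put
$$B=\sum_{j\le d}\binom nj\qquad\text{and}\qquad R=2n\Lambda+B^2.$$
We show that $\mathrm{amb}(T,(d+1)R)=1$. Draw the weights independently and uniformly from $\{dR+1,\dots,dR+R\}$.

A set of more than $d$ variables weighs at least $(d+1)(dR+1)$, while a set of at most $d$ variables weighs at most $d(d+1)R$. So the minimum-weight reasons of an instance that is not deep have size at most $d$. Two distinct sets have equal weight with probability at most $1/R$. The probability that some instance that is not deep has a tie is therefore at most $B^2/(2R)$.

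For a deep instance, Proposition 1 with $k=1$ bounds the probability of a tie by $(1+1/R)^n-1$. This is at most $2n/R$, because $R\ge n$. The total probability of a tie is thus at most $(B^2/2+2n\Lambda)/R<1$, as required.

If $T$ has depth at most $d$, then $\Lambda=0$ and $B\le(n+1)^d$, which gives the first claim. For the second, we may assume $n\ge12$, and we take $d=\lfloor0.09n\rfloor$. Then $\Lambda\le|T|\,2^{n-d-1}\le|T|\,2^{0.91n}$. The binary entropy of $0.09$ is less than $0.44$, so $B^2\le2^{0.88n}$. Hence $(d+1)R=O(n^2\,|T|\,2^{0.91n})$. ∎
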